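# The Additive Approximability of Crane Scheduling with Large Energy Buffers

Claude

*Autonomous unpublished manuscript*

## Abstract

A crane that lowers a container can reuse the released energy if its next lift starts within distance $e$. Gao, Jaehn, Li, Ma and Zhang introduced the problem of ordering $n$ jobs on a line of $\eta$ slots so as to minimize energy, and gave an algorithm with additive error $n-k$ and running time $n^{O(k)}$. We determine how far additive approximation can be improved when the buffer is large. Let $N=\lceil \eta/(e+1)\rceil$ and $\theta=\ln\ln e/\ln e$.

First, we give a polynomial-time algorithm whose additive error is at most $N$ on every instance, and at most $(1-(1-o(1))\theta)N+1$ as $e\to\infty$. Then, we prove that for every sufficiently large fixed $e$, additive error $(1-3.5\theta)N+O(1)$ is NP-hard to achieve. Under the Unique Games Conjecture, the constant $3.5$ can be replaced by $1+o(1)$, which matches the algorithm in the second-order term. Both bounds come from a two-way connection between crane scheduling and hitting set in hypergraphs of maximum degree $2e+1$.

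## 1 Introduction

A gantry crane in a container terminal spends energy on every lift and releases energy whenever it sets a container down. A flywheel can hold the released energy for a short time, so the order of the jobs affects how much energy the terminal uses. Gao et al. [10] modeled this by an *energy buffer* $e$: a lift is free when it starts at most $e$ slots from the place where the previous container was lowered.

They solved the problem in linear time for $e=0$, and in polynomial time when the buffer and all processing lengths are bounded by a constant. For general instances, they gave an exact $O(2^nn^2)$ algorithm and an algorithm with additive error $n-k$ that runs in time $n^{O(k)}$. They left the hardness of the general problem open.

Several older results bear on this question. Deciding whether all transfers of a cyclic schedule can be free is a case of the bottleneck version of the sequencing problem of Gilmore and Gomory [11]. Vairaktarakis [19] proved that version NP-complete, and Kao and Sanghi [12] gave an approximation algorithm for it. Their objective corresponds to the size of the buffer, rather than the energy spent with a given buffer. For energy, Bläser's $3/4$-approximation for maximum asymmetric TSP with weights zero and one [6] gives additive error $n/4$ without using the geometry of the yard.

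In this paper, we measure the error against the length of the yard. Cut the yard into $N=\lceil\eta/(e+1)\rceil$ *zones* of at most $e+1$ slots. One unit of error per zone is always achievable, however many jobs there are, and for large buffers little more is possible. Precisely, let $c(e)$ be the infimum of all $c$ such that some polynomial-time algorithm has additive error $cN+O(1)$ on instances with buffer $e$. If $\mathrm P\ne\mathrm{NP}$, we prove that as $e\to\infty$,

$$
1-3.5\,\frac{\ln\ln e}{\ln e}\ \le\ c(e)\ \le\ 1-(1-o(1))\frac{\ln\ln e}{\ln e}.
$$

If the Unique Games Conjecture [13] also holds, then

$$
c(e)=1-(1+o(1))\frac{\ln\ln e}{\ln e}.
$$

A proof of that conjecture was recently announced in a preprint [16]. We keep it as an explicit hypothesis, and the first display does not depend on it. As a by-product, additive error $o(n)$ is NP-hard to achieve for every fixed $e\ge1$.

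The main new ingredient is a pair of reductions to and from bounded-degree hitting set. They use the interchanges of Gilmore and Gomory [11] and the layered structure of bipartite permutation graphs [7].

The lower bound also needs hard hitting set instances in which the optimum is either a small fraction of the vertices or almost all of them. Dinur et al. [8] proved such gaps, but we need them with the asymptotically best dependence on the degree. We obtain this by adapting the pairwise independence test of Austrin and Mossel [4], and then reducing the degree. Degree reduction by sampling was used for similar purposes by Trevisan [18] and by Austrin, Khot and Safra [3]. Our version uses expanders and is deterministic. Related hardness for hypergraph vertex cover under the Unique Games Conjecture is due to Bansal and Khot [5].

**Paper Organization.** Section 2 defines the problem and gives an example. Section 3 establishes the connection with hitting set and derives the algorithm. Section 4 proves the lower bounds. Section 5 concludes with open questions. The longer proofs of lemmas are in the appendices.

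## 2 Problem Formulation

An instance consists of slots $1,\dots,\eta$, an integer buffer $e\ge0$, and $n\ge1$ jobs. Job $j$ has an origin slot $s_j$ and a destination slot $t_j$. The energy of an order $j_1,\dots,j_n$ is one plus the number of indices $i<n$ with $|t_{j_i}-s_{j_{i+1}}|>e$. Let $opt$ be the minimum energy. The *additive error* of a schedule is its energy minus $opt$. Throughout, $e$ denotes the buffer, and

$$
N=\Big\lceil\frac{\eta}{e+1}\Big\rceil,\qquad \theta=\frac{\ln\ln e}{\ln e}\quad(\text{for } e\ge3).
$$

The *transfer graph* $G$ has, for each job $j$, a *pickup* vertex at position $s_j$ and a *drop* vertex at position $t_j$. A drop and a pickup are adjacent if their distance is at most $e$, even if they belong to the same job.

A matching $M$ of $G$ specifies which job follows which. It divides the jobs into $n-|M|$ paths and some cycles, where a cycle may consist of one job. We call $M$ *acyclic* if there are no cycles. The path cover formulation of [10] then reads

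$$
opt=n-\max\{|M| : M\text{ is acyclic}\}. \tag{1}
$$

Let $\mu$ be the size of a maximum matching of $G$.

For example, take $e=1$ and the following jobs $(s_j,t_j)$:

$$
(2,5),\ (4,1),\qquad (3,7),\ (8,2),\qquad (5,8),\ (9,6).
$$

The graph $G$ has three components, on slots $1$–$3$, $4$–$6$ and $7$–$9$. Its only perfect matching forms three cycles, namely the three displayed pairs. Each cycle visits two components, so an acyclic matching must lose an edge in at least two components. The order $(3,7),(8,2),(2,5),(4,1),(5,8),(9,6)$ has energy $2$ and is therefore optimal. In effect, we have computed a minimum vertex cover of a triangle.

## 3 Relationship to Hitting Set

In this section, we first generalize the example to hypergraphs. We then show that every instance contains a hitting set problem of the same kind, and use it to design our algorithm.

Hyperedges are nonempty and may be repeated, and degrees count repetitions. A *hitting set* is a set of vertices that meets every hyperedge. Let $\tau(\mathcal H)$ be the minimum size of a hitting set of $\mathcal H$.

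### 3.1 From Hitting Set to Crane Scheduling

**Lemma 1.** *Let $\mathcal H$ be a hypergraph with $K$ vertices, at least one hyperedge, and maximum degree at most an integer $\Delta\le 2e+1$. In polynomial time we can construct an instance with buffer $e$ such that*

$$
\eta=K(e+\Delta),\qquad n=\sum_{E\in\mathcal H}|E|,\qquad opt=\tau(\mathcal H).
$$

Number the vertices $1,\dots,K$, and put $c_i=(i-1)(e+\Delta)$. Rank the hyperedges containing $i$ as $1,2,\dots$. If $E$ has rank $k$ at $i$, give the pair $(i,E)$ the *lower* slot $c_i+k$ and the *upper* slot $c_i+k+e$.

For odd $i$, call the lower slot $t(i,E)$ and the upper slot $s(i,E)$. For even $i$, exchange these names. For each hyperedge $E=\{i_1,\dots,i_p\}$, create the $p$ jobs from $s(i_l,E)$ to $t(i_{l+1},E)$, with indices taken cyclically. Appendix A shows that this instance has the stated optimum.

**Corollary 2.** *There is a constant $c>0$ such that, for every fixed $e\ge1$, achieving additive error $cn$ is NP-hard.*

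*Proof.* Vertex cover is APX-hard on cubic graphs [1]. For a cubic graph, Lemma 1 with $\Delta=3$ gives $n=3K$ and $opt=\tau\ge K/2$. Additive error $cn$ would thus approximate $\tau$ within a factor $1+6c$. ∎

### 3.2 From Crane Scheduling to Hitting Set

Let $I_i=\{(i-1)(e+1)+1,\dots,i(e+1)\}$ for $1\le i\le N$, and let $I_0=I_{N+1}=\emptyset$. For $0\le i\le N$, define the *layer* $V_i$ as follows. If $i$ is even, it consists of the drops in $I_i\cup I_{i+1}$. If $i$ is odd, it consists of the pickups there. The layers partition the vertices of $G$. We order each layer by position, breaking ties in a fixed way.

For $1\le i\le N$, the *block* $F_i$ is the subgraph induced by its *left* vertices $V_{i-1}$ and its *right* vertices $V_i$. Within a block, the *key* of a left vertex is its position plus $e$, and the key of a right vertex is its position. An edge with left end $u$ and right end $v$ has the real interval $[\mathrm{key}(v),\mathrm{key}(u)]$ as its *span*. Let $\nu_i$ be the size of a maximum matching of $F_i$.

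**Lemma 3.** *The blocks have the following properties.*

1. *Every edge of $G$ lies in exactly one block.*
2. *A left vertex $u$ and a right vertex $v$ of $F_i$ are adjacent if and only if $\mathrm{key}(v)\le\mathrm{key}(u)$. All spans in $F_i$ lie in an interval containing $2e+1$ integers.*
3. *Let $y_1,\dots,y_N$ be nonnegative integers. There is a matching with exactly $y_i$ edges in each $F_i$ if and only if*
$$
y_i\le\nu_i\quad(1\le i\le N),\qquad y_i+y_{i+1}\le|V_i|\quad(1\le i<N). \tag{2}
$$
*In that case, its edges in $F_i$ can be chosen to join the last $y_i$ vertices of $V_{i-1}$ to the first $y_i$ vertices of $V_i$.*

The proof is in Appendix B. Fix a maximum matching of $G$, and let $y_i$ be its number of edges in $F_i$. Thus $\sum_i y_i=\mu$. For $\sigma\in\{0,1,2\}$, let

$$
C_\sigma=\{i: 2\le i\le N-1,\ i\equiv\sigma \pmod 3\}.
$$

The triples $\{i-1,i,i+1\}$ with $i\in C_\sigma$ are disjoint. For each $\sigma$, we build a matching and a hypergraph in three steps.

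**Step 1: Choose the matching sizes.** Each block $F_i$ will *own* a suffix $A_i$ of $V_{i-1}$ and a prefix $B_i$ of $V_i$. Initially $|A_i|=|B_i|=y_i$. Block $i$ *donates* to block $i+1$ by shortening $B_i$ and lengthening $A_{i+1}$ by one vertex each. It donates to block $i-1$ by shortening $A_i$ and lengthening $B_{i-1}$. By (2), the owned sets are disjoint and remain so after donations.

In each triple, we *keep* one block according to the first applicable rule.

- If some block $j$ has $y_j=0$, keep it.
- If some block $j$ has $y_j<\nu_j$, keep it, and let one neighbor in the triple donate to it.
- Otherwise, keep the middle block, and let both neighbors donate to it. We call this block *closed*.

Set $z_j=y_j$ for every kept block, and $z_j=\max\{y_j-1,0\}$ for every other block, including those outside the triples. Each donor has $y_j\ge1$, is not kept, and donates only once. Hence $|A_j|,|B_j|\ge z_j$ for all $j$. By Lemma 3, we can choose $z_j$ disjoint edges between $A_j$ and $B_j$. Let $M$ be the union of these edges. Then

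$$
|M|\ge\mu-(N-|C_\sigma|). \tag{3}
$$

A closed block has $z_j=\nu_j$ and $|A_j|=|B_j|=z_j+1$. Every other block with $z_j>0$ satisfies

$$
z_j<\nu_j\quad\text{and}\quad\max\{|A_j|,|B_j|\}>z_j. \tag{4}
$$

**Step 2: Remove cycles for free.** Let $uv\in M$ be an edge of a cycle $Z$ in block $F_i$, with left end $u$. We use two moves.

- *Swap.* If an edge $u'v'\in M\cap F_i$ is not on $Z$ and its span meets that of $uv$, replace the two edges by $uv'$ and $u'v$.
- *Rotation.* If an unmatched vertex of $A_i\cup B_i$ is adjacent to $u$ or $v$, replace $uv$ by the edge giving this adjacency.

A swap merges $Z$ into another cycle or path. A rotation attaches $Z$ to one end of a path. Each move reduces the number of cycles by one and keeps $z_i$ edges between $A_i$ and $B_i$. We repeat until no move applies.

**Lemma 4.** *Suppose that a cycle $Z$ remaining after Step 2 has an edge in $F_i$. Then $F_i$ is closed, and every maximum matching of $F_i$ matches the endpoints of the edges of $Z\cap F_i$ among themselves.*

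The proof is in Appendix C. The lemma says that any matching which avoids $Z$ as a closed set of jobs must fall short of $\nu_i$ in some block that $Z$ visits.

**Step 3: Form the hypergraph.** The hypergraph $\mathcal H_\sigma$ has vertex set $C_\sigma$. For each remaining cycle, it has one hyperedge, consisting of the indices of the blocks in which the cycle has an edge. These blocks are closed, so their indices lie in $C_\sigma$.

**Lemma 5.** *The hypergraphs $\mathcal H_0,\mathcal H_1,\mathcal H_2$ have maximum degree at most $2e+1$, and the following statements hold.*

1. *From any hitting set $X$ of $\mathcal H_\sigma$, we can compute in polynomial time a schedule of energy at most $n-\mu+N-|C_\sigma|+|X|$.*
2. *There is a set $D\subseteq\{2,\dots,N-1\}$ such that $opt\ge n-\mu+|D|$ and $D\cap C_\sigma$ is a hitting set of $\mathcal H_\sigma$ for every $\sigma$.*

*Proof.* Since no swap applies, edges of different cycles in the same block have disjoint spans. Lemma 3(2) gives the degree bound.

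For part 1, assign each cycle to one index in $X$ that hits it. For $i\in X$, choose one edge in $F_i$ from each assigned cycle. List these edges as $u_1v_1,\dots,u_pv_p$ in increasing order of their spans. Replace them by the $p-1$ edges $u_{l+1}v_l$, which exist by Lemma 3(2). This turns the $p$ cycles into one path and loses one edge. The resulting matching is acyclic, and (3) gives the bound.

For part 2, let $M^*$ be a maximum acyclic matching, with $y_i^*$ edges in $F_i$. Define

$$
D=\{i: 2\le i\le N-1,\ \ y_i^*<\nu_i,\ \ y_j=\nu_j\text{ for }j=i-1,i,i+1\}.
$$

Increase $y_i^*$ by one for every $i\in D$. All entries remain at most their $\nu$-values. For $i\in D$, we have $\nu_{i-1}+\nu_i=y_{i-1}+y_i\le|V_{i-1}|$, and likewise $\nu_i+\nu_{i+1}\le|V_i|$. The increased vector therefore satisfies (2), so $|M^*|+|D|\le\mu$. By (1), $opt\ge n-\mu+|D|$.

Suppose that a remaining cycle $Z$ visits no block indexed by $D$. All blocks it visits are closed, so $y_i^*=\nu_i$ in each of them. By Lemma 4, every job of $Z$ then has an $M^*$-successor in $Z$. This contradicts the acyclicity of $M^*$. ∎

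### 3.3 Additive Approximation Algorithm

**Theorem 6.** *For every fixed $\varepsilon\in(0,1)$, there are a deterministic polynomial-time algorithm and a constant $e_0$ with the following guarantees. The additive error is at most $N$ on every instance. If $e\ge e_0$, it is at most*

$$
\bigl(1-(1-\varepsilon)\theta\bigr)N+1 .
$$

*The numbers $e$ and $\eta$ may be given in binary as part of the input.*

We need one simple procedure for hitting set. Its second half is the standard deletion argument for independent sets in hypergraphs [17].

**Lemma 7.** *Given a hypergraph $\mathcal H$ with $K$ vertices and maximum degree at most $\Delta$, where $\Delta\geq 1$, and an integer $w\ge1$, we can find in polynomial time a hitting set $X$ with*

$$
K-|X|\ \ge\ \tfrac14\bigl(K-w\,\tau(\mathcal H)\bigr)\Delta^{-1/w}.
$$

*Proof.* Choose a maximal family of disjoint hyperedges of size at most $w$, and put all their vertices into $X$. This leaves $K'\ge K-w\tau(\mathcal H)$ vertices. Every hyperedge not yet hit has more than $w$ vertices, so there are at most $K'\Delta/(w+1)$ such hyperedges.

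Select each remaining vertex independently with probability $p=1/\lceil\Delta^{1/w}\rceil$. Then discard one vertex from each fully selected hyperedge. The expected number of selected vertices, minus the number of fully selected hyperedges, is at least

$$
K'p-\frac{K'\Delta}{w+1}p^{w+1}\ \ge\ \frac{K'p}{2}\ \ge\ \frac{K'}4\Delta^{-1/w}.
$$

The method of conditional expectations attains this value deterministically. Put all vertices except the surviving selected ones into $X$. ∎

**Algorithm 1.**

1. If $N\ge2n$, return any schedule.
2. Construct $\mathcal H_0,\mathcal H_1,\mathcal H_2$ as in Section 3.2.
3. If $e<e_0$, put $X_\sigma=C_\sigma$. Otherwise, obtain $X_\sigma$ from Lemma 7 with $\Delta=2e+1$ and $w=\lfloor(1+\varepsilon)/\theta\rfloor$.
4. Convert each $X_\sigma$ into a schedule by Lemma 5, and return the best one.

**Correctness.** If $N\ge2n$, the error is less than $N/2$, which suffices because $\theta<1/2$. Otherwise, Lemma 5 bounds the error by

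$$
N-|D|-\max_\sigma\bigl(|C_\sigma|-|X_\sigma|\bigr)\ \le\ N. \tag{5}
$$

For the second guarantee, it is enough to bound (5) by $N-(1-\varepsilon)\theta(N-2)$. This is immediate if $N\le2$ or $|D|\ge(1-\varepsilon)\theta(N-2)$.

In the remaining case, $w|D|\le(1-\varepsilon^2)(N-2)$. The sets $C_\sigma$ partition $\{2,\dots,N-1\}$, and $\sum_\sigma\tau(\mathcal H_\sigma)\le|D|$. Summing Lemma 7 over $\sigma$ gives

$$
\max_\sigma\bigl(|C_\sigma|-|X_\sigma|\bigr)\ \ge\ \frac{\varepsilon^2}{12}(N-2)(2e+1)^{-1/w}.
$$

As $e\to\infty$, we have $(2e+1)^{-1/w}=(\ln e)^{-1/(1+\varepsilon)+o(1)}$. This exceeds $12\theta/\varepsilon^2$ for all large $e$, which proves the bound.

**Time Complexity.** After line 1 there are fewer than $2n$ blocks. We compute $O(n)$ bipartite matchings and perform at most $n$ moves for each $\sigma$. All other steps are polynomial as well. This proves Theorem 6. ∎

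## 4 When the Energy Buffer Is Large

In this section, we show that Theorem 6 is nearly the best possible.

**Theorem 8.** *Assume $\mathrm P\ne\mathrm{NP}$.*

1. *For every sufficiently large fixed $e$, no polynomial-time algorithm has additive error $(1-3.5\theta)N+O(1)$ on all instances with buffer $e$.*
2. *Assume also the Unique Games Conjecture. For every $\varepsilon>0$ and every sufficiently large fixed $e$, the same holds for additive error $(1-(1+\varepsilon)\theta)N+O(1)$.*

By Lemma 1, a hypergraph of degree much smaller than $e$ needs only about one zone per vertex. We therefore construct hypergraphs of such degree for which it is hard to tell whether $\tau$ is a fraction of order $\theta$ of the vertices, or almost all of them.

### 4.1 Hard Instances of Hitting Set

A *$d$-to-1 game* is a bipartite multigraph with a left alphabet $\Sigma$ and a right alphabet $\Sigma'$. Each edge $c=(u,v)$ carries a map $\pi_c:\Sigma\to\Sigma'$ under which every label has at most $d$ preimages. A labeling $\ell$ satisfies $c$ if $\pi_c(\ell(u))=\ell(v)$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

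Let $\mathrm G(d)$ be the following statement: for every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish $d$-to-1 games of value at least $1-\delta$ from those of value at most $\delta$. The statement $\mathrm G(2)$ is the 2-to-1 Games Theorem with imperfect completeness, due to Khot, Minzer, Safra, Dinur and Kindler [9, 14]. The statement $\mathrm G(1)$ is the Unique Games Conjecture.

For an integer $q\ge3$, put

$$
r=q+1\quad\text{if }d=1,\qquad\qquad r=5\lceil q\ln2\rceil\quad\text{if }d=2 .
$$

A list of $m$ ordered $r$-tuples of points has $rm$ *entries*. The *weight* of a set of points is the fraction of entries occupied by its members.

**Lemma 9.** *Let $d\in\{1,2\}$ and assume $\mathrm G(d)$. For every $q\ge3$ and $\xi>0$, it is NP-hard to distinguish the following cases for a list of $r$-tuples.*

- *Yes: some set of weight at most $1/q+\xi$ meets all but a $\xi$ fraction of the tuples.*
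- *No: every set of points, of any weight $\alpha$, fully contains at least an $\alpha^r-\xi$ fraction of the tuples.*

**Lemma 10.** *Let $d\in\{1,2\}$ and assume $\mathrm G(d)$. For every $q\ge3$, there are a number $\beta\le1/(q\ln q)$ and an integer $\Delta\ge1$ with*

$$
\ln\Delta\le(1+o(1))\,r\ln q\qquad(q\to\infty)
$$

*for which the following holds. Given a hypergraph with $K$ vertices and maximum degree at most $\Delta$, it is NP-hard to distinguish*

$$
\tau\le(1/q+\beta)K\qquad\text{from}\qquad\tau\ge(1-2\beta)K .
$$

The proofs are in Appendices D and E.

### 4.2 Proof of Theorem 8

Put $c_1=1$ and $c_2=5\ln2<3.5$, so that $r=(c_d+o(1))q$. Assume $\mathrm G(d)$ and fix $c>c_d$. We rule out additive error $(1-c\theta)N+O(1)$ for all large fixed $e$. Taking $d=2$ gives part 1, and taking $d=1$ gives part 2.

Choose $c'$ with $c_d<c'<c$, and let $q=\lfloor1/(c'\theta)\rfloor$. As $e\to\infty$, the parameters of Lemma 10 satisfy

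$$
1/q=(c'+o(1))\theta,\qquad \beta=o(\theta),\qquad \ln\Delta\le(c_d/c'+o(1))\ln e .
$$

In particular, $\Delta/e=o(\theta)$. Lemma 1 therefore applies for large $e$, and produces an instance with $opt=\tau$ and

$$
K\le N\le(1+\Delta/e)K+1 .
$$

The two thresholds of Lemma 10 differ by

$$
(1-1/q-3\beta)K\ \ge\ \bigl(1-(c'+o(1))\theta\bigr)(N-1),
$$

where the $o(1)$ depends only on $e$. Fix a sufficiently large $e$. By taking disjoint copies of the hypergraph, we may make $K$ larger than any given constant. The difference then exceeds $(1-c\theta)N+O(1)$, so an algorithm with that error would distinguish the two cases. ∎

## 5 Conclusion

We have shown that, unless $\mathrm P=\mathrm{NP}$, the best additive error per zone achievable in polynomial time is $1-\Theta(\ln\ln e/\ln e)$ as the buffer grows. Under the Unique Games Conjecture, the constant in the second-order term is exactly one. The limit is set by a hitting set problem whose hyperedges are the cycles that local moves cannot remove.

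Our matching bounds are asymptotic in $e$, and the best constant for small buffers, such as $e=1$, remains open. The hard instances also use long jobs. This cannot be avoided entirely for fixed $e$, because the dynamic program of Gao et al. solves instances with bounded processing lengths. It would be interesting to determine the best error as a joint function of the buffer and the maximum processing length.

## A Proof of Lemma 1

Call the pickups and drops created for vertex $i$ its *piece*. Their positions lie in $(c_i,c_i+e+\Delta]$.

There are no edges between different pieces. For consecutive pieces, two vertices of opposite types are both lower or both upper. Their distance is therefore at least $(e+\Delta)-(\Delta-1)=e+1$. Nonconsecutive pieces are farther apart still.

Within a piece, the lower vertex of rank $k$ is adjacent to the upper vertex of rank $k'$ if and only if $k-2e\le k'\le k$. Since $\Delta\le2e+1$, this is equivalent to $k'\le k$. Each piece thus has exactly one perfect matching, which joins equal ranks. Let $M_0$ be the union of these matchings. Its cycles correspond to the hyperedges, and the cycle of $E$ visits exactly the pieces indexed by $E$.

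1. $opt\ge\tau(\mathcal H)$. Let $M$ be acyclic, and let $X$ index the pieces in which $M$ is not perfect. If $X$ missed a hyperedge, then $M$ would contain its cycle. So $X$ is a hitting set, and $n-|M|\ge|X|\ge\tau(\mathcal H)$.

2. $opt\le\tau(\mathcal H)$. Let $X$ be a minimum hitting set, and assign each hyperedge to one of its vertices in $X$. Suppose that the hyperedges assigned to $i$ have ranks $k_1<\dots<k_p$ there. Delete the corresponding $p$ edges of $M_0$ in piece $i$. For each $l<p$, join the lower vertex of rank $k_{l+1}$ to the upper vertex of rank $k_l$. This turns the $p$ cycles into one path. Doing so for all $i\in X$ gives an acyclic matching with at least $n-|X|$ edges. ∎

## B Proof of Lemma 3

The positions in $V_i$ lie between $(i-1)(e+1)+1$ and $(i+1)(e+1)$.

1. Layers of the same parity have no edges between them. Layers whose indices differ by at least three are more than $e$ apart. Every edge therefore joins consecutive layers.

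2. In $F_i$, a left vertex has position at most $i(e+1)$, and a right vertex has position at least $(i-1)(e+1)+1$. The left position thus exceeds the right position by at most $e$. The only remaining condition for adjacency is $\mathrm{key}(v)\le\mathrm{key}(u)$. All spans lie in $[(i-1)(e+1)+1,\ i(e+1)+e]$, which contains $2e+1$ integers.

3. The conditions (2) are clearly necessary. For sufficiency, take any $y_i$ disjoint edges in $F_i$. Move their left endpoints, preserving their order, to the last $y_i$ vertices of $V_{i-1}$. Move their right endpoints likewise to the first $y_i$ vertices of $V_i$. Left keys do not decrease and right keys do not increase, so all pairs remain adjacent. By (2), different blocks now use disjoint vertex sets. ∎

## C Proof of Lemma 4

Let $[a,b]$ be a connected component of the union of the spans of the edges of $Z\cap F_i$. Then $a$ is the key of a right endpoint of one of these edges, and $b$ is the key of a left endpoint. Call a vertex of $F_i$ *idle* if it is not covered by $M\cap F_i$. An idle vertex in $A_i\cup B_i$ is unmatched in $M$, because owned sets are disjoint.

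Since no move applies, we have two facts.

- **(F1)** The span of each edge of $M\cap F_i$ is contained in $[a,b]$ or disjoint from it. In the first case, the edge belongs to $Z$.
- **(F2)** Idle vertices of $A_i$ have keys less than $a$, and idle vertices of $B_i$ have keys greater than $b$.

Suppose that $|A_i|>z_i$. Then $A_i$ contains an idle vertex. Since $A_i$ is a suffix, (F2) shows that *all* idle left vertices have keys less than $a$. All idle right vertices have keys at least $a$. For those in $B_i$, this follows from (F2). Those outside $B_i$ come after the matched right vertex with key $a$. Hence the set

$$
W=\{\text{left vertices with key}\ge a\}\cup\{\text{right vertices with key}<a\}
$$

contains no idle vertex.

By Lemma 3(2), $W$ is a vertex cover of $F_i$. No edge of $M\cap F_i$ has both ends in $W$, since its span would contain $a$ and begin before $a$, contrary to (F1). Therefore $|W|=z_i$, and so $\nu_i=z_i$.

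If $|B_i|>z_i$, the symmetric argument applies to the right vertices with key at most $b$ and the left vertices with key greater than $b$. It shows that all idle right vertices have keys greater than $b$, and again that $\nu_i=z_i$. In both cases (4) fails. Hence $F_i$ is closed.

In a closed block, both cases apply, so no idle vertex has its key in $[a,b]$. By (F1), the vertices with keys in $[a,b]$ are exactly the endpoints of the edges of $Z\cap F_i$ with spans in $[a,b]$. In particular, equally many of them are left and right vertices.

Let $M'$ be any maximum matching of $F_i$. Since $|M'|=|W|$, it matches every vertex of $W$ to a vertex outside $W$. A left vertex with key in $[a,b]$ belongs to $W$, so its partner has key at least $a$. By adjacency, that key is also at most $b$. By counting, $M'$ matches all vertices with keys in $[a,b]$ among themselves. Applying this to every component $[a,b]$ proves the lemma. ∎

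## D Proof of Lemma 9

For a function $f$ on a finite product probability space, let $f=\sum_Tf_T$ be its Efron–Stein decomposition. Put

$$
\mathrm{Inf}_a^{\le k}(f)=\sum_{T\ni a,\ |T|\le k}\|f_T\|_2^2 .
$$

If $f$ takes values in $[0,1]$, then $\sum_a\mathrm{Inf}_a^{\le k}(f)\le k$. We use the following theorem of Mossel [15], as stated in [4, Theorem 2.5 and the remark after it].

**Mossel's theorem.** *Let $\mathcal P$ be a pairwise independent distribution with full support on $\Omega^g$, where $\Omega$ is finite. For every $\zeta>0$, there are $\rho\in(0,1)$ and an integer $k\ge1$ such that the following holds for every $L$. Let $f_1,\dots,f_g:\Omega^L\to[0,1]$. Suppose that, for each coordinate $b$, at most two indices $j$ have $\mathrm{Inf}_b^{\le k}(f_j)\ge\rho$. If the $L$ coordinates of $(X_1,\dots,X_g)$ are drawn independently from $\mathcal P$, then*

$$
\Bigl|\,\mathbb E\prod_jf_j(X_j)-\prod_j\mathbb E f_j(X_j)\Bigr|\le\zeta .
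$$

**The distribution.** Let $(g,w)=(q+1,1)$ if $d=1$, and $(g,w)=(5,\lceil q\ln2\rceil)$ if $d=2$. Thus $r=gw$. Fix a positive rational $\zeta<\min\{1,\xi\}/(r+3)$.

Let $\Omega$ be the set of binary $w\times d$ matrices. Let $\lambda$ be the distribution on $\Omega$ whose entries are independent and equal to $1$ with probability $1/q$. Call a matrix *full* if every column contains a $1$. In both cases,

$$
p:=\lambda(\text{full})=\bigl(1-(1-1/q)^w\bigr)^d\ \ge\ \frac1{g-1}.
$$

Choose a vector of $g$ bits as follows. With probability $(g-1)^{-2}$, all bits are $1$. Otherwise, exactly one uniformly chosen bit is $1$. Each bit equals $1$ with probability $1/(g-1)$, and each pair equals $(1,1)$ with probability $(g-1)^{-2}$. So the bits are pairwise independent. Now change each $0$ to $1$ independently, with the probability that raises the marginals to $p$.

Given these bits, draw $g$ matrices independently from $\lambda$, conditioning the $j$-th to be full if bit $j$ is $1$, and not full otherwise. Finally, with probability $\zeta$, replace all $g$ matrices by independent samples from $\lambda$.

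The resulting distribution $\mathcal P$ on $\Omega^g$ is pairwise independent, has marginals $\lambda$, and has full support. With probability at least $1-\zeta$, some matrix is full. Take $\rho$ and $k$ from Mossel's theorem, and put

$$
B=d^2k/\rho,\qquad \delta=\zeta/(g^2B^2).
$$

**The reduction.** Take a $d$-to-1 game from $\mathrm G(d)$ with parameter $\delta$. The points are the pairs $(u,x)$, where $u$ is a left vertex and $x\in\{0,1\}^\Sigma$. We generate a random tuple in three steps.

1. Choose a right vertex $v$ with probability proportional to its degree. Choose edges $c_j=(u_j,v)$, for $j=1,\dots,g$, independently and uniformly at $v$.
2. For each $b\in\Sigma'$, draw $(\omega_1^b,\dots,\omega_g^b)$ independently from $\mathcal P$.
3. Form a $w\times\Sigma$ matrix $Y_j$ by filling the columns indexed by $\pi_{c_j}^{-1}(b)$ with the first $|\pi_{c_j}^{-1}(b)|$ columns of $\omega_j^b$. Output the $gw$ points $(u_j,x)$, where $x$ runs through the rows of $Y_j$.

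Each output point has the same marginal distribution. Its vertex $u$ is chosen proportionally to degree, and its bits are independent with mean $1/q$.

The tuple distribution has polynomial support. By rounding its probabilities, we construct in polynomial time a list whose uniform distribution is within total variation distance $\zeta$ of it. This changes the weight of any set, and the probability of any event, by at most $\zeta$.

**Completeness.** Suppose that a labeling $\ell$ satisfies at least a $1-\delta$ fraction of the edges. The set $\{(u,x):x_{\ell(u)}=1\}$ has weight at most $1/q+\zeta$ in the list. It meets the random tuple whenever all $c_j$ are satisfied and some $\omega_j^{\ell(v)}$ is full. It therefore misses at most a $g\delta+2\zeta\le\xi$ fraction of the list.

**Soundness.** Suppose that the game has value at most $\delta$. Let $S$ be a set of points of weight $\alpha$. Let $\alpha_u$ be the probability that $(u,x)\in S$ when the bits of $x$ are independent with mean $1/q$. Then $\mathbb E\,\alpha_{u_1}\ge\alpha-\zeta$.

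For a $w\times\Sigma$ matrix $Y$, let $f_u(Y)=1$ if $(u,x)\in S$ for every row $x$ of $Y$, and let $f_u(Y)=0$ otherwise. View $f_u$ as a function of the independent columns of $Y$. Its mean is $\alpha_u^w$. Define

$$
\Lambda_u=\{a\in\Sigma:\mathrm{Inf}_a^{\le dk}(f_u)\ge\rho/d\},
$$

so that $|\Lambda_u|\le B$.

For an edge $c=(u,v)$, step 3 turns $f_u$ into a function $f_c$ on $\Omega^{\Sigma'}$. Its Efron–Stein component indexed by $T'$ is the sum of the components of $f_u$ indexed by the sets $T$ with $\pi_c(T)=T'$. Since $|T|\le d|\pi_c(T)|$, we have

$$
\mathrm{Inf}_b^{\le k}(f_c)\le\sum_{a\in\pi_c^{-1}(b)}\mathrm{Inf}_a^{\le dk}(f_u).
$$

Thus $\mathrm{Inf}_b^{\le k}(f_c)\ge\rho$ implies $b\in\pi_c(\Lambda_u)$.

For $i\ne j$, the sets $\pi_{c_i}(\Lambda_{u_i})$ and $\pi_{c_j}(\Lambda_{u_j})$ intersect with probability at most $B^2\delta$. To see this, label each left vertex $u$ by a random element of $\Lambda_u$. Label each right vertex by choosing a random incident edge $c'=(u',v)$ and applying $\pi_{c'}$ to a fresh random element of $\Lambda_{u'}$. Use arbitrary labels when a set is empty. The expected fraction of satisfied edges is at least the intersection probability divided by $B^2$, and it is at most $\delta$.

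Hence, except with probability $g^2B^2\delta=\zeta$, the $g$ projected sets are pairwise disjoint, and Mossel's theorem applies to $f_{c_1},\dots,f_{c_g}$. The random tuple therefore lies in $S$ with probability at least

$$
\mathbb E\prod_j\alpha_{u_j}^w-2\zeta
=\mathbb E_v\bigl(\mathbb E[\alpha_{u_1}^w\mid v]\bigr)^g-2\zeta
\ \ge\ (\mathbb E\,\alpha_{u_1})^{r}-2\zeta,
$$

by Jensen's inequality. In the list, the fraction of tuples contained in $S$ is at least $\alpha^r-(r+3)\zeta\ge\alpha^r-\xi$. ∎

## E Proof of Lemma 10

We use a consequence of a theorem of Alon [2, Theorem 1.3]. For each fixed $k\ge3$ and every sufficiently large even number of vertices, one can construct in deterministic polynomial time a $k$-regular graph whose nontrivial eigenvalues have absolute value at most $3\sqrt k$.

**Parameters.** Let $h=\lceil\log_2(q\ln q)\rceil+1$ and $\beta=2^{1-h}$. Then $1/(2q\ln q)<\beta\le1/(q\ln q)$. For $1\le i\le h$, put

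$$
\gamma_i=2^{-i-1},\qquad \alpha_i=\frac{2^i\beta}{4h},\qquad k_i=\lceil20r\gamma_i^{-2}\alpha_i^{-r}\rceil .
$$

Let $\Delta_0=\sum_irk_i\gamma_i^{-r}$ and $\Delta=\Delta_0/\beta$. Both are integers. Since $\gamma_i\ge\beta/4$ and $\alpha_i\gamma_i=\beta/(8h)$, we get

$$
\Delta\le336\,hr^2\beta^{-3}(8h/\beta)^r .
$$

Therefore $\ln\Delta\le(1+o(1))r\ln q$.

For each $i$, fix a family $\mathcal W_i\subseteq\{1,\dots,k_i\}^r$ of at most $rk_i\gamma_i^{-r}$ tuples that meets every product $T_1\times\dots\times T_r$ with all $|T_j|\ge\gamma_ik_i$. Such a family exists. Indeed, $rk_i\gamma_i^{-r}$ independent uniform tuples miss a given product with probability at most $\exp(-rk_i)$, and there are at most $2^{rk_i}$ products. These families depend only on $q$ and $d$.

**The reduction.** Take a list of $m$ tuples from Lemma 9, with

$$
\xi=\min\{\beta/(1+\Delta_0),\ \alpha_1^r/2\}.
$$

The vertices of our hypergraph are the $K=rm$ entries of the list. Let $P_v$ be the set of entries occupied by the point $v$. By first repeating the list a constant even number of times, we may assume that every nonempty $P_v$ is sufficiently large and has even size.

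For each $i$, place one of Alon's $k_i$-regular graphs on each nonempty $P_v$, and number the neighbors of every entry. Consider a tuple with entries $p_1,\dots,p_r$. For every $i$ and every $(a_1,\dots,a_r)\in\mathcal W_i$, create the hyperedge

$$
\{\text{the }a_j\text{-th neighbor of }p_j\text{ in the }i\text{-th graph}:1\le j\le r\}.
$$

Call the resulting hypergraph $\mathcal H'$. Each tuple creates at most $\Delta_0$ hyperedges, so the average degree is at most $\Delta_0$. Hence at most $\beta K$ vertices have degree greater than $\Delta$. Delete every hyperedge containing such a vertex to obtain $\mathcal H$. Its maximum degree is at most $\Delta$, and

$$
\tau(\mathcal H')-\beta K\le\tau(\mathcal H)\le\tau(\mathcal H').
$$

**Completeness.** Let $S$ be the set of points in the Yes case. The union of the sets $P_v$ with $v\in S$ hits every hyperedge created by a tuple that meets $S$. Add one vertex for each remaining hyperedge. This gives

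$$
\tau(\mathcal H)\le(1/q+\xi)K+\xi m\Delta_0\le(1/q+\beta)K .
$$

**Soundness.** In the No case, we show that every set $Q$ of at least $\beta K$ entries contains a hyperedge of $\mathcal H'$. This gives $\tau(\mathcal H')\ge(1-\beta)K$, and hence $\tau(\mathcal H)\ge(1-2\beta)K$.

For nonempty $P_v$, put $x_v=|Q\cap P_v|/|P_v|$, and let $S_i=\{v:x_v\ge2^{-i}\}$. Then

$$
x_v\le2^{-h}+\sum_{i=1}^h2^{1-i}\,\mathbf 1\{v\in S_i\}.
$$

Averaging with weights $|P_v|/K$ gives $\beta/2\le\sum_i2^{1-i}\,\mathrm{weight}(S_i)$. So some $S_i$ has weight at least $\alpha_i$. Fix this $i$. At least $\alpha_i^rm/2$ tuples lie entirely in $S_i$.

For an entry $p$, let $\deg_Q(p)$ be the number of its neighbors in $Q$ in the $i$-th graph. Call $p\in P_v$ *poor* if $v\in S_i$ and $\deg_Q(p)<\gamma_ik_i$. The eigenvalue bound gives

$$
\sum_{p\in P_v}\bigl(\deg_Q(p)-x_vk_i\bigr)^2\le9k_i|P_v| .
$$

For $v\in S_i$ we have $x_v\ge2\gamma_i$, so each poor entry contributes at least $\gamma_i^2k_i^2$ to this sum. The total number of poor entries is therefore at most

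$$
\frac{9K}{\gamma_i^2k_i}\ \le\ \frac9{20}\alpha_i^rm\ <\ \frac12\alpha_i^rm .
$$

Thus some tuple lying in $S_i$ has no poor entry. Each of its $r$ entries has at least $\gamma_ik_i$ neighbors in $Q$. By the choice of $\mathcal W_i$, one of the hyperedges created by this tuple lies in $Q$. ∎
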